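\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\en}[1]{\lVert #1\rVert_{\mathrm{en}}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\title{A Short Proof of the First-Order Optimality Conditions for a Cancer
Chemotherapy Problem with Control and State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

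\begin{abstract}
Lassounon, Belmiloudi and Haddou derived first-order optimality conditions
for a reaction--diffusion model of chemotherapy in dimension at most three,
with a bounded nonnegative tumour density, pointwise bounds on the drug
concentration, and a bound on the $L^2$ norm of the density at each time.
We give a short proof of these conditions. One energy inequality bounds the
error of a trial state by its residual, and one minimax argument then
produces the measure multiplier and the adjoint state together. We do not
differentiate the control-to-state map, and we need no existence theory for
the linearized or adjoint equation. We obtain the Fritz John form without
constraint qualification, and the normal form under Robinson's condition on
the closed time interval. Two examples show that the original wording needs
two corrections: the measure can vanish, and qualification on the open
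interval is not sufficient.
\end{abstract}

\noindent\textbf{Keywords:} Optimal control; State constraints; Chemotherapy;
First-order optimality conditions; Exact penalization; Minimax.

\section{Introduction and Problem Statement}

\subsection{Motivation}

A chemotherapy protocol has to respect two limits. The dose must remain
tolerable, and the tumour burden must stay below a safe level until the
treatment ends. Lassounon, Belmiloudi and Haddou \cite{LBH} model this
situation by a control problem for the tumour density $u$, governed by
\begin{equation}\label{state}
\begin{cases}
\partial_t u-\dv(D\nabla u)=K_2u-K_1u^{\rho_1}-\alpha_0\varphi u
   &\text{in }\Q:=(0,T)\times\Omega,\\
-D\nabla u\cdot\mathbf n=K_3u^{\rho_2}
   &\text{on }\Sigma:=(0,T)\times\Gamma,\\
u(0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\Gamma=\partial\Omega$ has outer normal $\mathbf n$, $D$ is the
diffusivity, $K_1$ and $K_2$ govern the growth of the tumour, and $K_3$
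governs its invasion of the neighbouring tissue. The control $\varphi$ is the
drug concentration. The two limits are
\[
a(x)\le\varphi(t,x)\le b(x)\quad\text{a.e. in }\Q,\qquad
\lVert u(t)\rVert^2_{L^2(\Omega)}\le\zeta(t)\quad\text{on }[0,T].
\]
The main result of that paper, \cite[Theorem 3.3]{LBH}, is a first-order
optimality system whose adjoint equation contains a measure.

Once \eqref{state} has been solved, the proof in \cite{LBH} has four stages.
It solves the linearized equation (Proposition 3.1 there), differentiates the
map $\varphi\mapsto u$ (Theorem 3.2), solves the adjoint equation by
smoothing the measure (Proposition 3.2), and applies an abstract multiplier
rule from \cite{BS}. This is the usual plan for state-constrained parabolic
problems; see \cite{Casas}, and \cite{BJ} for constraints that are integral
in space. The closest earlier treatment is that of Aronna, Bonnans and
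Kr\"oner \cite{ABK}, for a bilinear Dirichlet problem. They use the implicit
function theorem in the second stage, and transposition followed by a
regularity argument in the third. The recent work \cite{CCM} on
reaction--diffusion systems also goes through the four stages.

Our contributions are as follows.
\begin{itemize}
\item \textbf{A proof without the first three stages.} We perturb the optimal
state in an \emph{arbitrary} direction and pay for the resulting residual in
the norm dual to the energy norm. Optimality then says that a certain
Lagrangian has a nonnegative maximum over a fixed compact convex set.
A separation argument in $\RR^n$, which replaces the abstract multiplier
rule, gives one point of this set that works for all perturbations. The
adjoint state is a component of that point. Its existence, its regularity in
$L^2(0,T;H^1)\cap L^\infty(0,T;L^2)$ and its a priori bound therefore need no
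separate proof. The result is Theorem \ref{main}. Its assumptions
(H1)--(H2) below cover those of \cite[Section 3]{LBH}, and its proof uses no
result of \cite{LBH}.
\item \textbf{Two corrections of the statement.} Theorem 3.3 of \cite{LBH}
also asserts that the measure is nonzero. Moreover, its qualification
condition, introduced as a reformulation of Robinson's condition in
$C([0,T])$, is printed with $t\in(0,T)$ in place of $t\in[0,T]$. We show that
the first assertion is false, and that the theorem fails with the open
interval. With these two corrections, we prove the whole theorem.
\end{itemize}

The ideas we combine are classical. Replacing a constrained problem by a
maximum function plus the norm of a residual is Ioffe's reduction
\cite{Ioffe}; see \cite{Burke} for multiplier rules obtained from exact
penalties, and \cite{DF} for exact penalties in optimal control. Quadratic
penalization of the state equation, followed by a passage to the limit, is
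used in \cite{Lions83,Vexler}. Bounding an error by a dual norm of the
residual is the basic device of a posteriori error analysis \cite{Verfurth}.
Our separation step is a standard proof of the minimax theorem
\cite{Fan,FGH}. What we add is the observation that, for \eqref{state}, the
energy inequality makes the penalty exact in the very norm whose dual ball
has the regularity required of the adjoint state.

Section \ref{assump} fixes the assumptions. Section \ref{wp} states the two
properties of \eqref{state} that we use; they are proved in Appendix
\ref{app}. Section \ref{ocp} contains the proof of the optimality conditions,
Section \ref{examples} the two examples, and Section \ref{concl} some closing
comments.

\subsection{Definitions and General Assumptions}\label{assump}

The following assumptions are in force throughout.

\medskip\noindent
\textbf{(H1)} \textit{$T>0$, and $\Omega\subset\RR^m$, $m\le3$, is a bounded
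Lipschitz domain. The coefficients are bounded and measurable, with
$D\ge d_0>0$ and $0<\underline K_i\le K_i\le\overline K_i$ for $i=1,2,3$.
Moreover $\alpha_0\ge0$, $\rho_1,\rho_2>1$, and $u_0\in L^2(\Omega)$ satisfies
$0\le u_0\le c_s:=(\overline K_2/\underline K_1)^{1/(\rho_1-1)}$.}

\medskip\noindent
\textbf{(H2)} \textit{$2\le p<\infty$, $a,b\in L^p(\Omega)$, $0\le a\le b$,
$\lambda>0$ and $\zeta\in C([0,T])$.}

\medskip\noindent
In \cite[Section 3]{LBH}, where $p$ is called $\mathbf p_c$, it is assumed in
addition that $\Gamma$ is smooth, $u_0\in H^1(\Omega)$, $\rho_1\ge2$,
$\rho_2=2$, and that the exponents satisfy further relations. The admissible
controls form the convex set
\[
\Uad:=\{\varphi\in L^p(\Q):\ a\le\varphi\le b\text{ a.e. in }\Q\}.
\]

Let $H:=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm
$\lVert\cdot\rVert$. Let $V:=H^1(\Omega)$ and $X:=L^2(0,T;V)$, with duality
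pairings $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_X$. We put
$s^+:=\max(s,0)$ and
\[
W:=\{v\in X:\ \partial_tv\in X'\},\qquad W_0:=\{w\in W:\ w(0)=0\}.
\]
We use two standard facts about these spaces.
\begin{itemize}
\item[(F1)] $W\subset C([0,T];H)$. For $v,z\in W$, the functions $(v,z)$ and
$\lVert v^+\rVert^2$ are absolutely continuous in time, with derivatives
$\langle\partial_tv,z\rangle+\langle\partial_tz,v\rangle$ and
$2\langle\partial_tv,v^+\rangle$; see \cite[Section III.1]{Showalter} and
\cite[Lemma 3.3]{Wachsmuth}.
\item[(F2)] Let $B(t):V\to V'$ be measurable in $t$ and Lipschitz uniformly
in $t$, with $B(t)0=0$ and
$\langle B(t)v_1-B(t)v_2,v_1-v_2\rangle\ge d_0\lVert v_1-v_2\rVert_V^2$. Then
$\partial_tv+B(t)v=0$ has a solution $v\in W$ with any prescribed $v(0)\in H$.
This is a special case of Lions' theorem on monotone evolution equations
\cite[Proposition III.4.1]{Showalter}.
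\end{itemize}
The energy norm of $z\in X$ and the corresponding dual norm of $f\in X'$ are
\[
\en{z}:=\max\big\{\lVert z\rVert_{L^\infty(0,T;H)},\lVert z\rVert_X\big\},
\qquad
N(f):=\sup_{\en{z}\le1}\langle f,z\rangle_X\le\lVert f\rVert_{X'}.
\]

All states will take values in $[0,c_s]$. We therefore replace $s^{\rho_i}$ by
\begin{equation}\label{trunc}
h_i(s):=\int_0^s\rho_i\min(\sigma^+,c_s)^{\rho_i-1}\dd\sigma,\qquad i=1,2.
\end{equation}
This function equals $s^{\rho_i}$ on $[0,c_s]$. On $\RR$ it is nondecreasing
and $C^1$, with bounded derivative. For $\varphi\in\Uad$, define
$A_\varphi=A_\varphi(t):V\to V'$ by
\[
\langle A_\varphi v,z\rangle:=\int_\Omega\Big(D\nabla v\cdot\nabla z
+\big(K_1h_1(v)-K_2v+\alpha_0\varphi v\big)z\Big)+\int_\Gamma K_3h_2(v)z .
\]
These operators are uniformly Lipschitz, because the trace
$V\to L^2(\Gamma)$ is bounded, $V\subset L^4(\Omega)$, and
\begin{equation}\label{holder}
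\int_\Omega b\,|vz|\le\lVert b\rVert\,
\lVert v\rVert_{L^4(\Omega)}\lVert z\rVert_{L^4(\Omega)}.
\end{equation}

\begin{definition}
The \emph{residual} of $(v,\varphi)\in W\times\Uad$ is
$E(v,\varphi):=\partial_tv+A_\varphi v\in X'$. A \emph{state} for $\varphi$ is
a function $u\in W$ with $u(0)=u_0$ and $E(u,\varphi)=0$.
\end{definition}

\section{Well-Posedness and Stability}\label{wp}

The first result gives a meaning to the control problem. The second is the
estimate on which our proof rests.

\begin{proposition}[Existence and maximum principle]\label{exist}
Each $\varphi\in\Uad$ has exactly one state $\F(\varphi)$. It satisfies
$0\le\F(\varphi)\le c_s$, and it is the only bounded nonnegative weak solution
of \eqref{state} in $W$.
\end{proposition}

In particular, $\F$ is the solution operator considered in
\cite[Section 3]{LBH}.

\begin{proposition}[The residual controls the error]\label{stab}
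There is a constant $C_0$, depending only on $d_0$, $\overline K_2$ and $T$,
such that for all $\varphi\in\Uad$ and all $v\in W$ with $v(0)=u_0$,
\[
\en{v-\F(\varphi)}\le C_0\,N\big(E(v,\varphi)\big).
\]
\end{proposition}

Both are derived from one energy inequality in Appendix \ref{app}.

\section{Optimal Control Problem}\label{ocp}

\subsection{Problem Setting}

For $\varphi\in\Uad$ set
\[
J(\varphi):=\frac12\int_\Q\F(\varphi)^2+\frac\lambda p\int_\Q|\varphi|^p,
\qquad
\G(\varphi)(t):=\lVert\F(\varphi)(t)\rVert^2-\zeta(t).
\]
The function $\G(\varphi)$ is continuous on $[0,T]$. The problem is
\begin{equation}\tag{$\PP$}
\text{minimize }J(\varphi)\text{ over }\varphi\in\Uad,
\text{ subject to }\G(\varphi)\le0\text{ on }[0,T].
\end{equation}
From now on $\varphi_*$ is a local solution of $(\PP)$ in the sense of
$L^p(\Q)$, for instance a global one. We put
\[
u_*:=\F(\varphi_*),\qquad \G_*:=\G(\varphi_*),\qquad
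M:=\max_{[0,T]}\lVert u_*(t)\rVert,\qquad R:=C_0M\max(2,T),
\]
and define bounded symmetric operators $L=L(t):V\to V'$ by
\[
\langle Lw,z\rangle:=\int_\Omega\Big(D\nabla w\cdot\nabla z
+\big(K_1h_1'(u_*)-K_2+\alpha_0\varphi_*\big)wz\Big)
+\int_\Gamma K_3h_2'(u_*)wz .
\]

A \emph{trial pair} is any element $\xi=(w,\varphi)$ of the convex set
$W_0\times\Uad$. No equation links $w$ to $\varphi$. The linearized cost,
constraint and residual of $\xi$ are
\begin{align*}
j(\xi)&:=\int_\Q\big(u_*w+\lambda\varphi_*^{p-1}(\varphi-\varphi_*)\big)\in\RR,\\
g(\xi)&:=\G_*+2(u_*,w)\in C([0,T]),\\
r(\xi)&:=\partial_tw+Lw+\alpha_0(\varphi-\varphi_*)u_*\in X'.
\end{align*}
All three are affine in $\xi$.

\subsection{An Inequality for All Trial Pairs}

\begin{lemma}\label{penalty}
Every trial pair $\xi$ satisfies
\begin{equation}\label{pen}
\max\Big\{j(\xi),\ \max_{[0,T]}g(\xi)\Big\}+R\,N\big(r(\xi)\big)\ge0 .
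\end{equation}
\end{lemma}

\begin{proof}
Fix $\xi=(w,\varphi)$ and omit it from the notation. For $0<\epsilon<1$ let
$\varphi_\epsilon:=\varphi_*+\epsilon(\varphi-\varphi_*)\in\Uad$. Since
$E(u_*,\varphi_*)=0$, we have, for $z\in X$,
\[
\big\langle\epsilon^{-1}E(u_*+\epsilon w,\varphi_\epsilon)-r,z\big\rangle_X
=\int_\Q K_1\delta_1z+\int_\Sigma K_3\delta_2z
+\epsilon\alpha_0\int_\Q(\varphi-\varphi_*)wz,
\]
where $\delta_i:=\epsilon^{-1}\big(h_i(u_*+\epsilon w)-h_i(u_*)\big)-h_i'(u_*)w$.
As $\epsilon\to0$, $\delta_i\to0$ pointwise, and
$|\delta_i|\le2\lVert h_i'\rVert_\infty|w|$. So $\delta_1\to0$ in $L^2(\Q)$ and
$\delta_2\to0$ in $L^2(\Sigma)$. With \eqref{holder}, this gives
$\epsilon^{-1}E(u_*+\epsilon w,\varphi_\epsilon)\to r$ in $X'$.
Proposition \ref{stab}, applied to $v=u_*+\epsilon w$, now yields
\[
\F(\varphi_\epsilon)=u_*+\epsilon(w+y_\epsilon),\qquad
\en{y_\epsilon}\le C_0N(r)+o(1).
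\]
Expanding the square we get, uniformly in $t$,
\[
\lVert\F(\varphi_\epsilon)\rVert^2\le\lVert u_*\rVert^2
+2\epsilon\big((u_*,w)+MC_0N(r)\big)+o(\epsilon).
\]
The control cost can be differentiated under the integral sign, since
$b\in L^p(\Omega)$. Hence
\begin{align*}
J(\varphi_\epsilon)&\le J(\varphi_*)+\epsilon\big(j+RN(r)\big)+o(\epsilon),\\
\G(\varphi_\epsilon)&\le(1-\epsilon)\G_*+\epsilon\big(g+RN(r)\big)+o(\epsilon)
\quad\text{uniformly on }[0,T].
\end{align*}
Recall that $\G_*\le0$. If \eqref{pen} failed, then for all small $\epsilon$
the control $\varphi_\epsilon$ would be feasible with
$J(\varphi_\epsilon)<J(\varphi_*)$. This contradicts local optimality.
\end{proof}

\subsection{First-order Optimality Conditions}

\paragraph{Constraint Qualification Condition.}
The equation $r(w,\varphi)=0$ is the weak form of the linearized state
equation in the direction $\varphi-\varphi_*$. The qualification condition of
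\cite[Section 3.4]{LBH}, on the closed interval, therefore reads
\begin{equation}\label{CQ}
\begin{cases}
\text{there is a trial pair }(\bar w,\bar\varphi)\text{ with }
r(\bar w,\bar\varphi)=0\text{ and}\\
\varpi(t):=\G_*(t)+(u_*(t),\bar w(t))<0\quad\text{for all }t\in[0,T].
\end{cases}
\end{equation}
The pair $\bar\xi:=\big(\bar w/2,(\bar\varphi+\varphi_*)/2\big)$ then satisfies
$r(\bar\xi)=0$ and $g(\bar\xi)=\varpi<0$, which is Robinson's condition.
Conversely, a pair with $r=0$ and $g<0$ satisfies \eqref{CQ}, with
$\varpi=(\G_*+g)/2$.

\paragraph{Adjoint System.}
Given $\beta\ge0$ and a finite nonnegative Borel measure $\mu$ on $[0,T]$,
consider
\begin{equation}\label{adj}
\begin{cases}
-\partial_t\tilde u-\dv(D\nabla\tilde u)
+\big(K_1h_1'(u_*)-K_2+\alpha_0\varphi_*\big)\tilde u
=\beta u_*+2u_*\dd\mu(t)&\text{in }\Q,\\
-D\nabla\tilde u\cdot\mathbf n-K_3h_2'(u_*)\tilde u=0&\text{on }\Sigma,\\
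\tilde u(T)=0&\text{in }\Omega.
\end{cases}
\end{equation}
As usual for measure data, $\tilde u\in X$ is a \emph{solution} of
\eqref{adj} if
\begin{equation}\label{weakadj}
\langle\partial_tw+Lw,\tilde u\rangle_X
=\beta\int_\Q u_*w+2\int_{[0,T]}(u_*,w)\dd\mu
\qquad\text{for all }w\in W_0 .
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H2)} and let $\varphi_*$ be a local solution of $(\PP)$.
There exist $\beta\ge0$, a finite nonnegative Borel measure $\mu$ on $[0,T]$
with $(\beta,\mu)\ne(0,0)$, and
\[
\tilde u\in L^2(0,T;H^1(\Omega))\cap L^\infty(0,T;L^2(\Omega)),\qquad
\en{\tilde u}\le R\big(\beta+\mu([0,T])\big),
\]
such that $\tilde u$ is the unique solution of \eqref{adj},
\begin{equation}\label{compl}
\G(\varphi_*)\le0,\qquad\int_{[0,T]}\G(\varphi_*)\dd\mu=0,
\end{equation}
and
\begin{equation}\label{VI}
\int_\Q\big(\beta\lambda\varphi_*^{p-1}-\alpha_0u_*\tilde u\big)
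(\varphi-\varphi_*)\ge0\qquad\text{for all }\varphi\in\Uad .
\end{equation}
If \eqref{CQ} holds, one can take $\beta=1$.
\end{theorem}

The case $\beta=1$ is \cite[Theorem 3.3]{LBH}, with the two corrections
announced in the introduction.

\begin{proof}
\emph{Step 1. One multiplier for all trial pairs.} Let
\[
\Lambda:=\big\{(\beta,\mu,z)\in\RR\times C([0,T])'\times X:\
\beta\ge0,\ \mu\ge0,\ \beta+\mu([0,T])=1,\ \en{z}\le R\big\}.
\]
The set $\{\en{z}\le R\}$ is bounded, closed and convex in the Hilbert space
$X$. So the convex set $\Lambda$ is compact when the measures carry the
weak-star topology and $X$ the weak topology. For a trial pair $\xi$, the
Lagrangian
\[
\Lag_\xi(\beta,\mu,z):=\beta j(\xi)+\int_{[0,T]}g(\xi)\dd\mu
-\langle r(\xi),z\rangle_X
\]
is continuous and affine on $\Lambda$. Its maximum over $\Lambda$ is the
left-hand side of \eqref{pen}, and so is nonnegative.

We claim that the closed sets $\{\Lag_\xi\ge0\}\subset\Lambda$ have a common
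point. Otherwise, by compactness, those belonging to finitely many pairs
$\xi_1,\dots,\xi_n$ have none. The image of $\Lambda$ under
$(\Lag_{\xi_1},\dots,\Lag_{\xi_n})$ is then a compact convex subset of $\RR^n$
disjoint from $[0,\infty)^n$. Strict separation gives $\theta_i\ge0$ with
$\sum\theta_i=1$ and $\sum\theta_i\Lag_{\xi_i}<0$ on $\Lambda$. But this sum is
$\Lag_\xi$ for the trial pair $\xi=\sum\theta_i\xi_i$, a contradiction.

\smallskip
\emph{Step 2. Reading off the conditions.} Let $(\beta,\mu,\tilde u)\in\Lambda$
be a common point. The regularity and the bound of $\tilde u$ are part of the
definition of $\Lambda$. Written out, the inequality
$\Lag_\xi(\beta,\mu,\tilde u)\ge0$ says that for all
$(w,\varphi)\in W_0\times\Uad$,
\begin{multline*}
\int_{[0,T]}\G_*\dd\mu
+\Big[\beta\int_\Q u_*w+2\int_{[0,T]}(u_*,w)\dd\mu
-\langle\partial_tw+Lw,\tilde u\rangle_X\Big]\\
+\int_\Q\big(\beta\lambda\varphi_*^{p-1}-\alpha_0u_*\tilde u\big)
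(\varphi-\varphi_*)\ge0 .
\end{multline*}
The pair $(0,\varphi_*)$ gives \eqref{compl}, because $\G_*\le0$. The pairs
$(\pm w,\varphi_*)$ then give \eqref{weakadj}, and the pairs $(0,\varphi)$ give
\eqref{VI}.

Suppose that \eqref{CQ} holds. If $\beta=0$, then $\mu$ is a probability
measure and $0\le\Lag_{\bar\xi}(0,\mu,\tilde u)=\int\varpi\dd\mu<0$, which is
absurd. So $\beta>0$, and we divide $(\beta,\mu,\tilde u)$ by $\beta$.

\smallskip
\emph{Step 3. Uniqueness for \eqref{adj}.} The difference $z\in X$ of two
solutions satisfies $\langle\partial_tw+Lw,z\rangle_X=0$ for all $w\in W_0$.
Test functions with compact support in $(0,T)$ give $\partial_tz=Lz$, so
$z\in W$. By (F1), the identity then reduces to $(w(T),z(T))=0$ for all
$w\in W_0$, so $z(T)=0$. Finally,
$\frac{\mathrm d}{\mathrm dt}\lVert z\rVert^2=2\langle Lz,z\rangle
\ge-2\overline K_2\lVert z\rVert^2$. Thus
$\e^{2\overline K_2t}\lVert z(t)\rVert^2$ is nondecreasing and vanishes at $T$,
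and $z=0$.
\end{proof}

\begin{rmk}
In \cite{LBH} the multiplier is a function $\mu_*\in BV(0,T)$ with
$\mu_*(T)=0$. It is given by $\mu_*(t):=-\mu((t,T])$. No mass is lost at $t=0$,
since \eqref{CQ} gives $\G_*(0)<0$ and hence $\mu(\{0\})=0$. The terminal
condition in \eqref{adj} holds with the same convention. Indeed, take
$w(t)=v\int_0^t\theta$ in \eqref{weakadj}, with $v\in V$ and
$\theta\in C([0,T])$. Fubini's theorem gives
\[
\tilde u(t)=\int_t^T(\beta u_*-L\tilde u)\dd s+2\int_{(t,T]}u_*\dd\mu
\qquad\text{in }V',\text{ for a.e. }t.
\]
The right-hand side is a right-continuous representative of $\tilde u$ that
vanishes at $T$.
\end{rmk}

\section{Two Examples}\label{examples}

This section is not needed for Theorem \ref{main}. It shows that the two
changes to the wording of \cite[Theorem 3.3]{LBH} cannot be avoided.

\subsection{The Measure Can Vanish}

Let $\zeta>c_s^2|\Omega|$ on $[0,T]$. By Proposition \ref{exist},
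$\G(\varphi)<0$ on $[0,T]$ for every $\varphi\in\Uad$. Every solution of
$(\PP)$ then satisfies \eqref{CQ}, with $(\bar w,\bar\varphi)=(0,\varphi_*)$,
and \eqref{compl} forces $\mu=0$. For an explicit solution, take $u_0=0$ and
$\varphi_*=a$.

The correct nontriviality statement is therefore $(\beta,\mu)\ne(0,0)$. It
implies that $\mu\neq0$ whenever $\varphi_*$ fails the optimality system of
the problem without state constraint, that is, \eqref{adj} and \eqref{VI} with
$(\beta,\mu)=(1,0)$.

\subsection{Qualification on the Open Interval Is Not Sufficient}

Take $\Omega=(0,\pi)$, $D=K_1=K_2=K_3=\alpha_0=\lambda=1$, $\rho_1=5$,
$\rho_2=2$, $p=5/2$, $a=0$ and $b=1$. Let $u_0\in C_c^\infty(\Omega)$ be
nonzero, with $0\le u_0\le1=c_s$. These data satisfy the assumptions of
\cite{LBH}. Put
\[
\varphi_*:=1,\qquad u_*:=\F(1),\qquad
\zeta(t):=\lVert u_*(t)\rVert^2+T-t .
\]
Then $\G_*(t)=t-T$, so the pair $(0,\varphi_*)$ satisfies the inequality in
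\eqref{CQ} on $[0,T)$. The function $u_*$ is a bounded nonnegative solution of
$\partial_tu-\partial_x^2u+u^5=0$, and so is smooth in $\Q$. By the strong
maximum principle \cite[Section 7.1.4]{Evans}, a zero in $\Q$ would force it
to vanish at all earlier times. Since $u_0\ne0$, we have $u_*>0$ in $\Q$.

We claim that $\varphi_*$ is the only feasible control, and hence optimal. Let
$\varphi$ be feasible and $y:=\F(\varphi)-u_*$. Since
$E(u_*,\varphi)=(\varphi-1)u_*\le0$, Lemma \ref{energy}(ii) gives $y\ge0$. The
constraint at time $T$ then forces $y(T)=0$. Subtracting the two equations
gives $\partial_ty-\partial_x^2y+5y\ge(1-\varphi)u_*$. Test this with $\sin x$
and put $Y(t):=(y(t),\sin)$. As $(\partial_xy,\cos)=Y-y(t,0)-y(t,\pi)\le Y$, we
obtain $Y'+6Y\ge((1-\varphi)u_*,\sin)$. Therefore
\[
0=\e^{6T}Y(T)-Y(0)\ge\int_\Q\e^{6t}(1-\varphi)u_*\sin x,
\]
and $\varphi=1$ almost everywhere.

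Now suppose that \eqref{VI} holds with $\beta=1$ for some
$\tilde u\in L^\infty(0,T;H)$. Then $u_*\tilde u\ge1$ a.e. in $\Q$. Integrating
over $Z:=\{u_0=0\}$ gives
\[
0<|Z|\le\lVert u_*(t)-u_0\rVert\,\lVert\tilde u\rVert_{L^\infty(0,T;H)}
\qquad\text{for a.e. }t.
\]
The right-hand side tends to $0$ as $t\to0$, a contradiction.

\begin{rmk}
If the inequality in \eqref{CQ} is assumed only on $(0,T)$, Step 2 still
shows that either one can take $\beta=1$, or $\beta=0$ and $\mu$ is a
probability measure carried by $\{0,T\}$.
\end{rmk}

\section{Conclusion and Perspectives}\label{concl}

Under (H1)--(H2), the adjoint equation, the complementarity relation and the
variational inequality for $(\PP)$ are three cases of one inequality, which
follows from an energy estimate and separation in finite dimension. We have
dealt only with the optimality theorem of \cite{LBH}. The $L^q$ theory of
classical solutions, the existence of optimal controls, the Fr\'echet
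differentiability of $\F$ and the simulations in that paper are separate
results, which are neither used nor reproved here.

The argument depends on the continuity of the state constraint with respect to
the energy norm. Constraints that are pointwise in space would require an
analogue of Proposition \ref{stab} in the uniform norm, which we have not
pursued.

\appendix
\section{Proofs of the Results of Section \ref{wp}}\label{app}

\subsection{The Energy Inequality}

Put $k:=d_0+\overline K_2$ and $C_0:=\e^{2kT}\max(2,1/d_0)$. Let
$\varphi\in\Uad$ and $v_1,v_2\in V$, and let $y$ be either $v_1-v_2$ or
$(v_1-v_2)^+$. Since $h_1,h_2$ are nondecreasing and $\alpha_0\varphi\ge0$,
\begin{equation}\label{mono}
\langle A_\varphi v_1-A_\varphi v_2,y\rangle
\ge d_0\lVert\nabla y\rVert^2-\overline K_2\lVert y\rVert^2
=d_0\lVert y\rVert_V^2-k\lVert y\rVert^2 .
\end{equation}

\begin{lemma}\label{energy}
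Let $\varphi\in\Uad$, $v_1,v_2\in W$ and $f:=E(v_1,\varphi)-E(v_2,\varphi)$.
\begin{itemize}
\item[\rm(i)] If $v_1(0)=v_2(0)$, then $\en{v_1-v_2}\le C_0N(f)$.
\item[\rm(ii)] If $v_1(0)\le v_2(0)$ and $\langle f,z\rangle_X\le0$ for all
nonnegative $z\in X$, then $v_1\le v_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y:=v_1-v_2$ in case (i) and $y:=(v_1-v_2)^+$ in case (ii), so that
$y(0)=0$. For $\tau\in[0,T]$ put $z_\tau:=\e^{-2kt}\mathbf 1_{(0,\tau)}(t)\,y$.
By (F1) and \eqref{mono},
\[
\langle f,z_\tau\rangle_X
\ge\frac12\e^{-2k\tau}\lVert y(\tau)\rVert^2
+d_0\int_0^\tau\e^{-2kt}\lVert y\rVert_V^2\dd t
\ge\frac1{C_0}\Big(\lVert y(\tau)\rVert^2
+\int_0^\tau\lVert y\rVert_V^2\dd t\Big).
\]
The maximum over $\tau$ of the last bracket is at least $\en{y}^2$. In case
(i), the left-hand side is at most $N(f)\en{y}$, because
$\en{z_\tau}\le\en{y}$. In case (ii), it is at most $0$.
\end{proof}

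\subsection{Proof of Propositions \ref{exist} and \ref{stab}}

By \eqref{mono}, the operators $B(t)v:=kv+\e^{-kt}A_\varphi(t)(\e^{kt}v)$
satisfy the hypotheses of (F2). If $v$ is a corresponding solution with
$v(0)=u_0$, then $u:=\e^{kt}v$ is a state for $\varphi$. Lemma
\ref{energy}(i), with $v_2=u$, gives both its uniqueness and Proposition
\ref{stab}.

We have $E(0,\varphi)=0$. Also $E(c_s,\varphi)$ is nonnegative on nonnegative
test functions, because $K_1c_s^{\rho_1}\ge K_2c_s$. Lemma \ref{energy}(ii)
gives $0\le u\le c_s$, and the trace of $u$ obeys the same bounds. Hence
$h_i(u)=u^{\rho_i}$, and $u$ is a weak solution of \eqref{state}.

Finally, let $\hat u\in W$ be any bounded nonnegative weak solution of
\eqref{state}. Replace $c_s$ in \eqref{trunc} by a constant that bounds both
$u$ and $\hat u$. Both functions then have zero residual, and Lemma
\ref{energy} is unaffected by this change. So $\hat u=u$. \qed

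\end{document}
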